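# Submodular Optimization with Peer-Prediction Constraints: The Exact Query–Approximation Trade-off for Small Modular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Radanovic, Singla, Krause and Faltings (2018) maximize a monotone submodular function under a budget when each selected node needs a selected peer. Their guarantee deteriorates with the ratio $r$ between the costs of two peers. Even when costs are modular and small relative to the budget, it is at most $1-e^{-1/(1+r)}$. For this regime we determine how far it can be improved with any polynomial number of value queries.

For every fixed $r\ge1$ and integer $p\ge1$ we give an explicit constant $\beta_p(r)$. On a peer graph with edge set $E$, a deterministic algorithm achieves ratio $1-e^{-\beta_p(r)}-\epsilon$ with $\tilde O(|E|^p)$ queries. Every randomized algorithm needs $\tilde\Omega(|E|^{p+1})$ queries to achieve $1-e^{-\beta_p(r)}+\epsilon$. These thresholds increase strictly with $p$. For equal costs the first two are $1-e^{-35/48}$ and $1-e^{-198/245}$. It follows that no polynomial number of queries achieves $1-1/e$, and that coming within $\epsilon$ of it takes $|E|^{(1+o(1))r/(e\epsilon)}$ queries as $\epsilon\to0$.

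## 1 Introduction

A data collector who cannot verify reports can score each data provider against a correlated peer. She must then hire the peer as well. Radanovic et al. (2018) modeled this as submodular maximization with *peer-prediction constraints* (PPC). Their algorithm PPCGreedy adds at most one pair of peers at a time, and it obtains the fraction

$$1-\exp\Big(-\frac{(1-\alpha)(1-2\gamma)}{1+r}\Big)\tag{1}$$

of the optimal utility. Here $\alpha$ measures the distance of the cost function from modularity, $\gamma$ is the largest share of the usable budget that one node takes, and $r$ bounds the cost ratio of two peers.

The loss caused by the need for a peer is what remains when $\alpha=0$ and $\gamma\to0$. Without peers, this case is a knapsack constraint with small items. There, nearly linearly many queries give $1-1/e-\epsilon$, and no polynomial number beats $1-1/e$ by a constant. With peers, (1) gives about $0.393$ for equal costs and tends to zero as $r$ grows. We ask how much of this loss is necessary.

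### 1.1 Overview of Our Approach

A feasible set is a union of stars in the peer graph. Once an algorithm has paid for the center of a star, it has two options. It can buy few leaves, and then the center takes a large share of the expense. Or it can buy many, and then they overlap unless it has searched through large tuples of leaves. We compute the best compromise, $\beta_p(r)$, for a search through $p$-tuples, and prove that no other use of the queries does better.

For fixed $r$ and $p$, our contributions are:

- **A lower bound.** Beating $1-e^{-\beta_p(r)}$ by a constant takes $\tilde\Omega(|E|^{p+1})$ queries, even on forests with $\alpha=0$ and $\gamma\to0$ (Theorem 1).
- **A matching algorithm.** For sufficiently small $\gamma$, ratio $1-e^{-(1-\alpha)\beta_p(r)}-\epsilon$ is achievable with $\tilde O(|E|^p)$ queries (Theorem 2). Already for $p=1$, this replaces the factor $1/(1+r)$ in (1) by a number that is at least $1-1/e$.
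- **An infinite hierarchy.** For $\alpha=0$ and small $\gamma$, the optimal ratio jumps at every integer query exponent $2,3,\dots$ and is constant in between (Corollaries 1 and 2).

For $\alpha>0$, the two bounds match among algorithms that keep to the reduced budget used by PPCGreedy. We do not determine the optimal dependence on $\alpha$ for other algorithms. The lemmas are proved in the appendix.

## 2 Problem Statement

We use the model of Radanovic et al. (2018).

### 2.1 Nodes, Peers and Utility

The peer graph $G=(V,E)$ has $n$ nodes, none of them isolated. The peers of $v$ form its neighborhood $\mathcal N_v$, and $\omega=\max_v|\mathcal N_v|$. A set $S$ is *peer-feasible* if each of its nodes has a peer in $S$. A *star* is a set $\{v\}\cup L$ with $\emptyset\ne L\subseteq\mathcal N_v$. We call $v$ its center and the nodes of $L$ its leaves. Every union of stars is peer-feasible.

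The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(T\mid S)=f(S\cup T)-f(S)$.

### 2.2 Costs and Their Parameters

When scored against peer $u$, node $v$ receives an expected payment $w(v,u)>0$. Its *modular cost* is $a(v)=\min_{u\in\mathcal N_v}w(v,u)$, and $a(S)=\sum_{v\in S}a(v)$. A selected node is scored against its best selected peer, so the cost of a set is

$$c(S)=\sum_{v\in S}\max\big(\{a(v)\}\cup\{w(v,u):u\in S\cap\mathcal N_v\}\big).$$

The *slope* of $c$ is $\alpha=1-\min_{S,\,v\notin S}a(v)/c(v\mid S)$. Adding the nodes of $S$ one at a time gives

$$a(S)\le c(S)\le a(S)/(1-\alpha).\tag{2}$$

In particular, $c=a$ when $\alpha=0$.

For a budget $B$, the *reduced budget* is $B'=(1-\alpha)B$, and $\gamma=\max_va(v)/B'$. An instance has *discrepancy at most $r$* if $a(v)\le r\,a(u)$ whenever $u$ and $v$ are peers.

### 2.3 Optimization Problem

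The task is to maximize $f(S)$ over peer-feasible sets with $c(S)\le B$. We write $\mathrm{OPT}$ for an optimal set. An algorithm knows $G,w,B,\alpha$ and $r$. It learns about $f$ through *value queries*, each of which returns $f(S)$ for an arbitrary set $S$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log|E|$ and constants that depend on the fixed parameters.

**Example: pairs are not enough.** Take one star with $K$ leaves and $K$ further stars with one leaf each. Centers always receive $r$, leaves receive $1$, and $B=K+r$. A set with $j$ leaves of the large star and $i$ other leaves has utility $1-(1-j/K)(1-1/K)^i$, so the optimum is $1$. While $j=0$, all unused edges have the same gain and the same cost. If ties favor the small stars, PPCGreedy buys $\lfloor B/(1+r)\rfloor$ of them, and its utility tends to $1-e^{-1/(1+r)}$ as $K\to\infty$. An improvement on (1) in this regime therefore needs a different algorithm.

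## 3 Methodology

We first define the constant that governs the trade-off. We then hide a good set of leaves inside one star, and combine many stars to prove the lower bound. Finally, we reduce the algorithmic problem to stars of bounded size.

### 3.1 The Efficiency of a Star

For integers $k>p\ge1$, put $\mu=1-\frac1{k-p+1}$. For integers $m\ge0$, define

$$\phi_{p,k}(m)=\begin{cases}m/k,&m\le p,\\[2pt]1-\dfrac{k-p}{k}\,\mu^{m-p},&m\ge p-1.\end{cases}\tag{3}$$

The two expressions agree at $m=p-1$ and $m=p$. The increments are

$$\phi_{p,k}(m)-\phi_{p,k}(m-1)=\tfrac1k\,\mu^{\max\{0,m-p\}},\tag{4}$$

so $\phi_{p,k}$ is increasing and concave. It tends to $1$.

Suppose that the best star at some center has $k$ leaves. As we will see, $\phi_{p,k}(m)$ is the fraction of its utility that is secured by guessing $p-1$ leaves and continuing greedily up to $m$ leaves. If leaves cost $1$ and the center costs $s$, the best resulting utility per unit cost, relative to that star, is

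$$D_p(k,s)=\max_{m\ge1}\ \frac{k+s}{m+s}\,\phi_{p,k}(m).$$

The worst star determines our constant:

$$\beta_p(r)=\inf\{D_p(k,s):\ k>p,\ 1/r\le s\le r\},\qquad\rho_p(r)=1-e^{-\beta_p(r)}.\tag{5}$$

**Lemma 1.** *Let $r\ge1$ and $p\ge1$.*

1. *Every maximizer $m$ in $D_p(k,s)$ satisfies $p\le m<2k+s$.*
2. *$\beta_p(r)\ge\max\{1-1/e,\ p/(p+r)\}$.*
3. *If $x=r/p<1/4$, then $\beta_p(r)\le1-x+3x^{3/2}$. If $r\ge4p$, then $\beta_p(r)\le1-1/e+p/(2r)$.*
4. *The infimum in (5) is attained, and $\beta_p(r)<\beta_{p+1}(r)<1$.*

### 3.2 Hiding the Leaves of a Star

Fix $k>p$ and write $\phi=\phi_{p,k}$. Let $H$ be a $k$-element subset of a finite set $L$. For $X\subseteq L$, with $j=|X\cap H|$ and $i=|X\setminus H|$, define

$$g_H(X)=\begin{cases}\phi(i+j),&j\le p,\\ 1-(1-j/k)\,\mu^i,&j\ge p-1.\end{cases}\tag{6}$$

By (3), the two expressions agree when $j\in\{p-1,p\}$. Thus $g_H(H)=1$, while a set with at most $p$ elements of $H$ has a value that depends only on its size. This follows the construction principle of Nemhauser and Wolsey (1978).

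We need two standard closure properties, together with the basic properties of $g_H$.

**Lemma 2.** *(a) A convex nonincreasing function of a monotone submodular function is nonincreasing and supermodular. In particular, truncating a monotone submodular function from above keeps it monotone and submodular. (b) A product of two nonnegative, nonincreasing, supermodular functions has the same three properties.*

**Lemma 3.** *The function $g_H$ is monotone and submodular, $g_H(\emptyset)=0$, and $g_H(X)\ge\phi(|X|)$ for all $X$.*

### 3.3 Hardness Result

**Theorem 1.** *Fix $r\ge1$, an integer $p\ge1$, $\alpha\in[0,1)$, $b>0$ and $\epsilon>0$. There is a constant $\kappa>0$ with the following property. For every sufficiently large integer $d$, there are a forest with $\omega=d$ and $|E|=\Theta(d\log d)$, payments of slope $\alpha$ and discrepancy at most $r$, and a budget $B$ with $\gamma=O(1/\log d)$, such that the following holds.*

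*Let a randomized algorithm make at most $\kappa|E|^{p+1}/\log^{p+2}|E|$ queries and always return a peer-feasible set $S$ with $a(S)\le bB$. Then for some utility $f$ with $f(\mathrm{OPT})>0$,*

$$\mathbb E f(S)\le\big(1-e^{-b\beta_p(r)}+\epsilon\big)f(\mathrm{OPT}).$$

By (2), the case $b=1$ covers every algorithm for the problem. The case $b=1-\alpha$ covers those that keep their modular cost within the reduced budget.

*Proof.* Write $\beta=\beta_p(r)$, and choose $(k,s)$ attaining (5). Set

$$\eta=\min\Big\{\frac\epsilon6,\frac14\Big\},\qquad N=\Big\lceil\frac{2\ln(1/\eta)}{\eta}\Big\rceil,\qquad K=\Big\lceil\frac{2(p+1)\ln d}{\eta^2}\Big\rceil.$$

Let $\bar\phi=\min\{\phi,1-\eta\}$ and $\bar g_H=\min\{g_H,1-\eta\}$. Fix $m_1$ with $\phi(m_1)\ge1-\eta$. None of $k,s,\eta,N,m_1$ depends on $d$.

**Graph and payments.** Take $K$ blocks, each consisting of $N$ disjoint stars with $d$ leaves. A center always receives $s$ and a leaf receives $1$. Let $B=K(k+s)$.

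To set the slope, add a separate path $u_1u_2u_3$, whose nodes will have no utility. All payments on the path are $1$, except $w(u_2,u_3)=1/(1-\alpha)$. Then $c(S)=a(S)+\alpha/(1-\alpha)$ if $u_2,u_3\in S$, and $c(S)=a(S)$ otherwise. So the slope is exactly $\alpha$. The discrepancy is $\max\{s,1/s\}\le r$. Moreover, $|E|=KNd+2$ and $\gamma=O(1/K)$.

**A random utility.** Independently in each block, choose a uniformly random *special* star. In each special star $i$, choose a uniformly random set $H_i$ of $k$ leaves. For $S\subseteq V$, let $S_i$ be the set of leaves of star $i$ that lie in $S$. Define

$$y(S)=\frac1K\sum_{i\text{ special}}\bar g_{H_i}(S_i),\qquad z(S)=\frac1K\sum_{i\text{ not special}}\bar\phi(|S_i|),\qquad x(S)=\frac1K\sum_{\text{all }i}\bar\phi(|S_i|).$$

Let $\psi(t)=e^{-t}$ for $0\le t\le\eta$. Continue it along its tangent, so that $\psi(t)=e^{-\eta}(1+\eta-t)$ for $\eta\le t\le1$. The function $\psi$ is positive, convex and decreasing, and $\psi(t)\le e^{-t}$. Put

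$$f(S)=\min\{1-\eta,\ 1-\psi(y(S))\,e^{-z(S)}\},\qquad f_0(S)=\min\{1-\eta,\ 1-e^{-x(S)}\}.$$

By Lemmas 2 and 3, both functions are monotone and submodular, and both vanish on $\emptyset$. The function $f_0$ does not depend on the random choices.

**The optimum of $f$ is large.** The special centers together with the sets $H_i$ form a peer-feasible set of cost $B$. It has $y=1-\eta$ and $z=0$. Since $\psi(1-\eta)\le2\eta$,

$$f(\mathrm{OPT})\ge1-2\eta.\tag{7}$$

**Permitted outputs have small $f_0$.** Let $S$ be peer-feasible with $a(S)\le bB$. If $S_i\ne\emptyset$, then $S$ contains the center of star $i$, and so spends $|S_i|+s$ on that star. Because $D_p(k,s)=\beta$, we have $\phi(|S_i|)\le\beta(|S_i|+s)/(k+s)$. Summing over these stars gives $x(S)\le\beta a(S)/B\le b\beta$. Hence

$$f_0(S)\le1-e^{-b\beta}.\tag{8}$$

**A fixed query rarely separates $f$ from $f_0$.** We claim that for every fixed $S\subseteq V$,

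$$\Pr[f(S)\ne f_0(S)]\le\pi:=\frac{K(m_1k)^{p+1}+1}{d^{p+1}}.\tag{9}$$

Condition on the choice of special stars, and let $i$ be one of them. If $|S_i|\ge m_1$, Lemma 3 gives $\bar g_{H_i}(S_i)=1-\eta=\bar\phi(|S_i|)$. If $|S_i|<m_1$, these two values can differ only when $|S_i\cap H_i|\ge p+1$. That event has probability at most $\binom{m_1}{p+1}(k/d)^{p+1}$. So, except with probability $K(m_1k/d)^{p+1}$,

$$y(S)=y_0:=\frac1K\sum_{i\text{ special}}\bar\phi(|S_i|)\qquad\text{and}\qquad y(S)+z(S)=x(S).\tag{10}$$

There are two cases, depending on the deterministic quantity $x(S)$.

- Suppose $x(S)\ge\ln(1/\eta)$. Under (10), $\psi(y(S))e^{-z(S)}\le e^{-x(S)}\le\eta$. Therefore $f(S)=f_0(S)=1-\eta$.
- Suppose $x(S)<\ln(1/\eta)$. Over the choice of special stars, $y_0$ is an average of $K$ independent variables in $[0,1]$, and its mean is $x(S)/N\le\eta/2$. Hoeffding's inequality gives $\Pr[y_0>\eta]\le e^{-K\eta^2/2}\le d^{-(p+1)}$. If $y_0\le\eta$ and (10) holds, then $\psi(y(S))e^{-z(S)}=e^{-x(S)}$, so $f(S)=f_0(S)$.

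This proves (9).

**Adaptive algorithms.** Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $f_0$. Its queries and its output are at most $q+1$ fixed sets. By (9), $f$ agrees with $f_0$ on all of them with probability at least $1-(q+1)\pi$. In that event the run on $f$ is identical, and (8) bounds the utility of the output. In any event the utility is at most $1$.

If $(q+1)\pi\le\eta$, the expected utility is therefore at most $1-e^{-b\beta}+\eta$. This remains true after averaging over the random bits, and hence it holds for some fixed $f$. By (7), the ratio on that $f$ is at most

$$\frac{1-e^{-b\beta}+\eta}{1-2\eta}\le1-e^{-b\beta}+6\eta.$$

Finally, $\eta/\pi=\Theta(d^{p+1}/\log d)=\Theta(|E|^{p+1}/\log^{p+2}|E|)$. So the condition on $q$ holds for a suitable $\kappa$. ∎

### 3.4 Reduction to Small Stars

The upper bound treats the optimum one star at a time. Bounded discrepancy lets us restrict attention to stars of bounded size.

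**Lemma 4.** *Let the discrepancy be at most $r$, let $\delta>0$, and put $k_0=\lceil r/\delta\rceil$. Every peer-feasible set $O$ is the union of a family $\mathcal P$ of stars, each with at most $k_0$ leaves, such that $\sum_{P\in\mathcal P}a(P)\le(1+\delta)a(O)$.*

## 4 Algorithm

The constant $\beta_p(r)$ was defined through stars whose leaves all have the same cost. To reach it when the costs differ, our algorithm tries all short sequences of cost caps.

Fix $\delta\in(0,1/20]$ and $k_0=\lceil r/\delta\rceil$. The *caps* at a node $v$ are the numbers

$$\frac{a(v)}r(1+\delta)^j,\qquad j=0,1,\dots,\lceil\log_{1+\delta}r^2\rceil.$$

For every $u\in\mathcal N_v$, some cap $\hat a(u)$ satisfies $a(u)\le\hat a(u)\le(1+\delta)a(u)$.

Given the current selection $S$, a *candidate at $v$* is built as follows.

1. Choose a seed $Q\subseteq\mathcal N_v$ with $|Q|\le p-1$, and a nonempty sequence of at most $3k_0$ caps.
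2. Start from $T=\{v\}\cup Q$.
3. For each cap in turn, consider the peers of $v$ whose modular cost is at most the cap. Add to $T$ one that maximizes $f(u\mid S\cup T)$.

In step 3, nodes already in $S\cup T$ are allowed and have gain zero. If some cap admits no peer, the sequence is discarded.

Every candidate is a star with at most $h=p+3k_0$ nodes. For fixed $r,p,\delta$, all candidates at $v$ can be computed with $O(|\mathcal N_v|^p)$ queries.

**Algorithm 1: StarGreedy**

```
1  S ← ∅;  C ← 0;  M ← max_v f({v});  θ ← nM/B
2  if M = 0: return ∅
3  while θ ≥ δM/B:                                  // one pass
4      for each v ∈ V:
5          if v ∉ S: Offer(a candidate T at v maximizing f(T|S)/a(T))
6          if v ∈ S: for each u ∈ N_v: Offer({u})   // tested after line 5
7      θ ← θ/(1+δ)
8  return S

Offer(T):
   if f(T|S) ≥ θ·a(T):
       if C + a(T) > B′: halt the algorithm and return S
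       S ← S ∪ T;  C ← C + a(T)
```

### 4.1 Analysis

The next lemma shows that unequal leaf costs are no harder than equal ones. Its proof draws the caps from the costs of randomly chosen leaves of the target star.

**Lemma 5.** *Let the discrepancy be at most $r$. For every set $S$ and every star $P$ with center $v$ and at most $k_0$ leaves, some candidate $T$ at $v$ satisfies*

$$\frac{f(T\mid S)}{a(T)}\ge\frac{\beta_p(r)}{1+\delta}\cdot\frac{f(P\mid S)}{a(P)}.$$

**Theorem 2.** *Fix $r\ge1$, an integer $p\ge1$ and $\epsilon>0$. Let $\delta=\min\{\epsilon/4,1/20\}$. On every instance with slope $\alpha$, discrepancy at most $r$, and $\gamma\le\delta/(p+3\lceil r/\delta\rceil)$, StarGreedy makes $O(|E|\,\omega^{p-1}\log n)$ queries. It returns a peer-feasible set $S$ with $a(S)\le B'$, and hence $c(S)\le B$, such that*

$$f(S)\ge\big(1-e^{-(1-\alpha)\beta_p(r)}-\epsilon\big)f(\mathrm{OPT}).$$

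*Proof.* Write $\beta=\beta_p(r)$ and $F=f(\mathrm{OPT})$. We may assume $M>0$.

**Feasibility and queries.** Each addition is a star or a peer of a selected node, so $S$ stays peer-feasible. Also $a(S)\le C\le B'$ throughout. There are $O(\log n)$ passes. Each makes $O(\sum_v|\mathcal N_v|^p)=O(|E|\omega^{p-1})$ queries.

Since $\gamma\le1/2$, inequality (2) shows that every pair of peers is affordable. Hence $M\le F\le nM$.

**After a completed pass.** Cover $\mathrm{OPT}$ by a family $\mathcal P$ as in Lemma 4. We claim that from the end of a pass with threshold $\theta$ onward, every $P\in\mathcal P$ satisfies

$$f(P\mid S)\le\frac{1+\delta}{\beta}\,\theta\,a(P).$$

Marginal gains only decrease as $S$ grows. It is therefore enough to check the claim just after the center $v$ of $P$ is processed.

If $v\notin S$ at that time, the best candidate at $v$ was rejected, and Lemma 5 gives the claim. If $v\in S$, then by line 6 each leaf $u$ of $P$ is selected or has gain below $\theta a(u)$. Then $f(P\mid S)\le\theta a(P)$, which suffices because $\beta<1$.

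Summing over $\mathcal P$ and using $a(\mathrm{OPT})\le B$, we get

$$F-f(S)\le\sum_{P\in\mathcal P}f(P\mid S)\le\frac{(1+\delta)^2}{\beta}\,\theta B.\tag{11}$$

**Progress per addition.** Let $\beta'=\beta/(1+\delta)^3$. Every added set $T$ satisfies

$$f(T\mid S)\ge\beta'\,\frac{a(T)}B\,\big(F-f(S)\big).$$

In the first pass this holds because $\theta B=nM\ge F$. In later passes it follows from (11) for the preceding pass. By induction on the additions,

$$F-f(S)\le e^{-\beta'C/B}F.$$

**Termination.** Suppose the algorithm halts inside Offer. The set that did not fit costs at most $h\gamma B'\le\delta B'$, so $C>(1-\delta)(1-\alpha)B$. Then

$$\frac{\beta'C}B\ge(1-\alpha)\beta\,\frac{1-\delta}{(1+\delta)^3}\ge(1-\alpha)\beta-4\delta.$$

The function $1-e^{-t}$ is increasing and $1$-Lipschitz on $t\ge0$, so the stated bound follows.

Otherwise the last pass is completed with $\theta<(1+\delta)\delta M/B$. By (11) and $\beta>1/2$, we have $F-f(S)\le2(1+\delta)^3\delta F\le3\delta F$. So $f(S)\ge0.85F$, which exceeds the stated bound. ∎

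### 4.2 The Query Hierarchy

Since $\omega\le|E|$, the two theorems meet at $\alpha=0$. By Lemma 1, the thresholds $\rho_1(r)<\rho_2(r)<\cdots$ converge to $1-1/e$ from below.

**Corollary 1.** *Fix $r\ge1$, $p\ge1$ and a target $\rho$ with $\rho_p(r)<\rho<\rho_{p+1}(r)$. Consider instances with $\alpha=0$, discrepancy at most $r$, and $\gamma$ below a sufficiently small constant. The worst-case number of queries needed to guarantee ratio $\rho$ is $\tilde\Theta(|E|^{p+1})$, for both deterministic and randomized algorithms.*

*Proof.* Apply Theorem 1 with parameter $p$ and $b=1$, and Theorem 2 with parameter $p+1$. ∎

**Corollary 2.** *Fix $r\ge1$, and consider instances with $\alpha=0$ and discrepancy at most $r$. No algorithm with polynomially many queries guarantees ratio $1-1/e$. When $\gamma$ is sufficiently small in terms of $r$ and $\epsilon$, the optimal exponent of $|E|$ for ratio $1-1/e-\epsilon$ is $(1+o(1))\,r/(e\epsilon)$ as $\epsilon\to0$.*

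*Proof.* The first claim follows from Theorem 1, since $\rho_p(r)<1-1/e$ for every $p$.

As $p\to\infty$, Lemma 1 gives $1-\beta_p(r)=(1+o(1))r/p$. Hence $1-1/e-\rho_p(r)=(1+o(1))r/(ep)$. The least $p^*$ with $\rho_{p^*}(r)>1-1/e-\epsilon$ is therefore $(1+o(1))r/(e\epsilon)$. By Theorem 2, $\tilde O(|E|^{p^*})$ queries suffice. Since $\rho_{p^*-2}(r)<1-1/e-\epsilon$, Theorem 1 shows that $\tilde\Omega(|E|^{p^*-1})$ are necessary. ∎

Thus, for small modular costs, a large constant $r$ does not limit the attainable ratio. It raises the exponent of the number of queries in proportion to $r$.

## 5 Evaluation for Equal Costs

When all payments are equal, the problem is to choose a given number of nodes that induce no isolated node. Here $r=1$, and the first two thresholds can be computed by hand.

**Lemma 6.** *$\beta_1(1)=35/48$ and $\beta_2(1)=198/245$.*

The table gives the optimal ratios in the limit of large budgets. For comparison, PPCGreedy achieves $1-e^{-1/2}\approx0.3935$.

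| Queries $\tilde O(\lvert E\rvert^t)$ | Optimal ratio | Leaves of the worst star |
|---|---|---|
| $1\le t<2$ | $1-e^{-35/48}\approx0.5177$ | 4 |
| $2\le t<3$ | $1-e^{-198/245}\approx0.5543$ | 8 |
| $t\to\infty$ | $1-\frac1e-\frac{1+o(1)}{et}$ | more than $\lfloor t\rfloor$ |

The table also applies to non-stochastic adaptive seeding with unit costs and large budgets. In that problem one buys core nodes and some of their neighbors, and only the neighbors have utility. It is the PPC problem on a bipartite graph with one worthless side. For $r=1$ and $\alpha=0$, the instances of Theorem 1 have this form.

## 6 Related Work

**Selection with a required neighbor.** The model, the reduced budget and inequality (2) are due to Radanovic et al. (2018). Their clique reduction needs a slope close to $1$, so it gives no bound for modular costs. Borradaile, Heeringa and Wilfong (2012) studied the same feasibility constraint with additive profits. We take from them the partition into stars and the idea of selecting stars greedily.

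Cellinese et al. (2018) treat submodular utilities with bin-opening costs. They obtain $\frac12(1-e^{-(1-1/e)})-\epsilon$ in general. Under a condition that includes unit costs, they obtain $\frac12(1-1/e)-\epsilon$ by enumerating sets of size $1/\epsilon$. Badanidiyuru et al. (2016) also search over small blocks, for adaptive seeding. Given these works, it is natural that enumeration approaches $1-1/e$ for small costs. What we add is the exact ratio at each query exponent, and the proof that an exponent of order $1/\epsilon$ is unavoidable.

**Nested hardness constructions.** Krishnaswamy and Sviridenko (2012) nest coverage instances to prove hardness for multilevel facility location. Rubinstein, Seeman and Singer (2015) show that it is NP-hard to beat $1-e^{-(1-1/e)}\approx0.4685$ for non-stochastic adaptive seeding with knapsack costs; see also the account by Cellinese et al. (2018). That constant is therefore not new. By Lemma 1, it is the limit of $\rho_p(r)$ as $r/p\to\infty$. For fixed $r$, we know of no earlier barrier below $1-1/e$ at any polynomial query exponent.

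**Query complexity of submodular maximization.** The closest result is that of Nemhauser and Wolsey (1978). For a fixed cardinality bound $k$, they show that partial enumeration followed by greedy selection is optimal among algorithms with $O(n^p)$ queries. In our notation its ratio is $\phi_{p,k}(k)$. Their hierarchy collapses to $1-1/e$ as the budget grows. Under peer constraints it persists, because a large budget can be spent on many stars of the worst size, each with its own center to pay for.

The function $\psi$, which conceals the special stars, follows the smoothing idea of symmetry-gap arguments (Mirrokni, Schapira and Vondrák 2008; Vondrák 2013). The decreasing thresholds in Algorithm 1 come from Badanidiyuru and Vondrák (2014).

## 7 Conclusion

For small modular costs and every fixed cost discrepancy, we have determined the best approximation ratio under peer-prediction constraints at each query exponent $t\ge1$. The ratios form an infinite staircase below $1-1/e$. Our results leave open the exact trade-off when single nodes take a large share of the budget, and when $\alpha>0$ and the algorithm may exceed the reduced budget. The lower bound concerns value queries. We do not prove a corresponding running-time bound for explicitly given utilities.

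## Appendix

### Proof of Lemma 1

**Parts 1 and 2.** Put $\ell=k-p+1$. In $D_p(k,s)$, the choice $m=k$ gives

$$\phi_{p,k}(k)=1-\frac\ell k\Big(1-\frac1\ell\Big)^\ell\ge1-\frac1e.$$

Any $m\ge2k+s$ gives at most $1/2$, so it is not a maximizer. For $m\le p$, the expression equals $\frac{k+s}k\cdot\frac m{m+s}$. This is strictly increasing in $m$, and at $m=p$ it is at least $p/(p+r)$ whenever $s\le r$.

**Part 3.** For $\lambda\in(0,1]$, let

$$A=(1-\lambda)p+(k-p)(1-\lambda+\lambda\ln\lambda).$$

We claim that $k\phi_{p,k}(m)\le\lambda m+A$ for all $m$. For $m\le p$, this holds because $1-\lambda+\lambda\ln\lambda\ge0$. For $m\ge p$, use $\mu\ge e^{-1/(k-p)}$ and the tangent inequality $e^{-u}\ge\lambda(1-\ln\lambda-u)$:

$$k\phi_{p,k}(m)\le k-(k-p)e^{-\frac{m-p}{k-p}}\le k-(k-p)\lambda(1-\ln\lambda)+\lambda(m-p)=\lambda m+A.$$

Consequently,

$$A\le\lambda s\quad\Longrightarrow\quad D_p(k,s)\le\lambda(1+s/k).\tag{12}$$

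Suppose $x=r/p<1/4$. Take $t=x(1-2\sqrt x)$, $\lambda=1-t$, $s=r$ and $k=\lceil p/\sqrt x\rceil>p$. We have $\ln\lambda\le-t$ and $k-p\le p/\sqrt x$, so

$$A\le tp+t^2(k-p)\le r(1-2\sqrt x)+r\sqrt x=r(1-\sqrt x)\le\lambda r.$$

By (12), $\beta_p(r)\le1-t+r/k\le1-x+3x^{3/2}$.

Suppose $r\ge4p$. Take $\lambda=1/e$, $k=\lfloor r\rfloor>p$ and $s=eA=p+(e-2)k$. Then $1\le s\le r$ and $k\ge4r/5$. By (12),

$$\beta_p(r)\le1-\frac1e+\frac p{ek}\le1-\frac1e+\frac p{2r}.$$

**Part 4.** Let $k>p+1$. For $m\ge p$, definition (3) gives

$$k\big(1-\phi_{p+1,k}(m)\big)=(k-p)\Big(1-\frac1{k-p}\Big)^{m-p}.$$

Hence $\phi_{p+1,k}(m)>\phi_{p,k}(m)$ for $m>p$. If $D_p(k,s)$ is attained at some $m>p$, it follows that $D_p(k,s)<D_{p+1}(k,s)$. If it is attained at $m=p$, the same conclusion follows from $\frac p{p+s}<\frac{p+1}{p+1+s}$.

So $\beta_p(r)\le\beta_{p+1}(r)$. Part 3 gives $\beta_p(r)<1$ for $p>9r$, and therefore for all $p$.

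By (4), $k\phi_{p,k}(m)\to m$ as $k\to\infty$ with $m$ fixed. Also $D_p(k,s)\ge k\phi_{p,k}(m)/(m+r)$ for every $m$ and every $s\le r$. Hence $\liminf_{k\to\infty}\inf_sD_p(k,s)\ge1$, and only finitely many $k$ matter in (5). For each of them, part 1 shows that $D_p(k,\cdot)$ is a maximum of finitely many continuous functions on $[1/r,r]$. The infimum is thus attained.

Applying $D_p<D_{p+1}$ at a minimizer for $p+1$ gives $\beta_p(r)<\beta_{p+1}(r)$. ∎

### Proof of Lemma 2

(a) Let $g$ be monotone and submodular, and let $\chi$ be convex and nonincreasing. Adding $u$ to $S$ lowers $\chi\circ g$ by

$$\chi(g(S))-\chi\big(g(S)+g(u\mid S)\big)\ge0.$$

This quantity does not increase when $g(u\mid S)$ decreases. By convexity, it does not increase when $g(S)$ increases. So it is nonincreasing in $S$, which is supermodularity. For truncation at level $\tau$, take $\chi(t)=-\min\{t,\tau\}$.

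(b) For two such functions $R_1,R_2$ and $S'=S\cup\{u\}$,

$$R_1(S)R_2(S)-R_1(S')R_2(S')=R_1(S)\big[R_2(S)-R_2(S')\big]+R_2(S')\big[R_1(S)-R_1(S')\big].$$

All four factors on the right are nonnegative and nonincreasing in $S$. ∎

### Proof of Lemma 3

Each expression in (6), taken on all of $2^L$, is monotone and submodular. The first is an increasing concave function of $|X|$. For the second, apply Lemma 2(b) to $1-j/k$ and $\mu^i$.

Monotonicity and submodularity can be checked on the four sets $X$, $X\cup\{u\}$, $X\cup\{u'\}$ and $X\cup\{u,u'\}$. If $|X\cap H|\le p-2$, the first expression applies to all four. Otherwise the second does. So $g_H$ has both properties, and $g_H(\emptyset)=\phi(0)=0$.

For $j\le p$, we have $g_H(X)=\phi(|X|)$. For $j>p$,

$$\frac{k-j}{k-p}=\prod_{t=p}^{j-1}\Big(1-\frac1{k-t}\Big)\le\mu^{j-p}.$$

Therefore $g_H(X)\ge1-\frac{k-p}k\mu^{i+j-p}=\phi(|X|)$. ∎

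### Proof of Lemma 4

Take an inclusion-minimal set of edges of $G[O]$ that covers $O$. Each of its edges has an endpoint that no other chosen edge covers. So these edges partition $O$ into stars.

Consider one of them, with center $v$ and a set $L$ of $k$ leaves. Divide $L$ into $\lceil k/k_0\rceil$ nonempty groups of size at most $k_0$, and attach $v$ to each group. This creates at most $k/k_0$ extra copies of $v$. Since $a(v)\le r\,a(L)/k$, they cost at most $r\,a(L)/k_0\le\delta\,a(L)$. Summing over the stars proves the lemma. ∎

### Proof of Lemma 5

Write $P=\{v\}\cup L$, $k=|L|$ and $g=f(\cdot\mid S)$. The function $g$ is nonnegative, monotone and submodular.

**Case $k\le p$.** Pick $u\in L$. Use the seed $L\setminus\{u\}$ and the single cap $\hat a(u)$. The resulting candidate has $g(T)\ge g(P)$ and $a(T)\le(1+\delta)a(P)$. This suffices because $\beta_p(r)<1$.

**Case $k>p$.** Let $\bar a=a(L)/k$ and $s=a(v)/\bar a$. Then $s\in[1/r,r]$. Let $m$ attain $D_p(k,s)$. By Lemma 1, $p\le m<2k+s\le3k_0$.

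We build a random candidate. Its seed $Q$ is a uniformly random $(p-1)$-element subset of $L$. Given $Q$, draw $o_1,\dots,o_{m-p+1}$ independently and uniformly from $L\setminus Q$, which has $\ell=k-p+1$ elements. Use the caps $\hat a(o_1),\dots,\hat a(o_{m-p+1})$. Let $T_t$ be the set after $t$ caps, let $T$ be the final set, and put $R_t=g(P)-g(T_t)$.

To bound $R_0$, fix an order of $L$. Assign to each leaf its marginal gain over $v$ and all earlier leaves. These gains sum to $g(P)-g(\{v\})$. By submodularity, $g(T_0)-g(\{v\})$ is at least their sum over $Q$. Hence

$$\mathbb ER_0\le\Big(1-\frac{p-1}k\Big)\big(g(P)-g(\{v\})\big)\le\frac\ell k\,g(P).$$

At step $t$ the node $o_t$ is eligible, so the gain is at least $g(o_t\mid T_{t-1})$. Condition on $Q,o_1,\dots,o_{t-1}$, which determine $T_{t-1}$ under any fixed tie-breaking rule. The expected gain is at least

$$\frac1\ell\sum_{o\in L\setminus Q}g(o\mid T_{t-1})\ge\frac{g(P\cup T_{t-1})-g(T_{t-1})}\ell\ge\frac{R_{t-1}}\ell.$$

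Thus $\mathbb ER_t\le\mu\,\mathbb ER_{t-1}$, and

$$\mathbb Eg(T)\ge\Big(1-\frac\ell k\,\mu^{m-p+1}\Big)g(P)=\phi_{p,k}(m)\,g(P).$$

The seed has expected cost $(p-1)\bar a$. Without conditioning, each $o_t$ is uniform on $L$, and the node added at step $t$ costs at most $(1+\delta)a(o_t)$. Therefore

$$\mathbb Ea(T)\le(1+\delta)(s+m)\bar a=(1+\delta)\,\frac{m+s}{k+s}\,a(P).$$

Some outcome satisfies

$$\frac{g(T)}{a(T)}\ge\frac{\mathbb Eg(T)}{\mathbb Ea(T)}\ge\frac{D_p(k,s)}{1+\delta}\cdot\frac{g(P)}{a(P)}.$$

Every outcome is a candidate, and $D_p(k,s)\ge\beta_p(r)$. ∎

### Proof of Lemma 6

Here $s=1$. Write $J_k(m)=\frac{k+1}{m+1}\phi_{p,k}(m)$. Since $\phi_{p,k}$ is concave, a strict local maximum of $J_k$ is its global maximum.

**Case $p=1$.** We have

$$J_4(1)=\frac58,\qquad J_4(2)=\frac{35}{48},\qquad J_4(3)=\frac{185}{256},$$

so $D_1(4,1)=35/48<0.73$. Every other $k$ gives more. Indeed, $J_2(1)=3/4$ and $J_3(2)=20/27$, and for $k\ge5$,

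$$J_k(3)=\frac14\Big(3-\frac2{k^2}+\frac1{k^3}\Big)>0.73.$$

**Case $p=2$.** We have

$$J_8(3)=\frac{45}{56},\qquad J_8(4)=\frac{198}{245},\qquad J_8(5)=\frac{543}{686},$$

so $D_2(8,1)=198/245<0.809$. Every other $k$ gives more than $0.809$:

- For $k=3,\dots,7$, the values $J_k(3)$ are $\frac56,\ \frac56,\ \frac{33}{40},\ \frac{49}{60},\ \frac{17}{21}$.
- For $k=9,10,11$, the values $J_k(4)$ are $\frac{233}{288},\ \frac{1639}{2025},\ \frac{1113}{1375}$.
- For $k\ge12$, put $u=1/(k-1)\le1/11$. Then

$$6J_k(5)=\frac{(1+2u)(5-6u+4u^2-u^3)}{1+u}\ge5-\frac{u+8u^2}{1+u}\ge5-\frac{19}{132}>6\cdot0.809.\qquad∎$$
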